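# The Price of Decision Rules in Robust Basic Cyclic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the Robust Basic Cyclic Scheduling Problem of Hamaz, Houssin and Cafieri, in which at most $\Gamma$ of $n$ non-reentrant tasks are delayed and the starting times may depend freely on the scenario. We bound the factor lost in cycle time when the starting times must be polynomials of degree at most $d\ge1$ in the scenario. For a suitable budget, a pipeline instance forces a factor $\Omega((n/d^4)^{1/3})$. Conversely, an explicit rule loses $O((n/d^4)^{1/3}+\log^2 n)$ on every instance and for every budget. The worst-case loss of affine rules is therefore $\Theta(n^{1/3})$. For a given budget and no limit on $n$, the worst-case loss is exactly $\Gamma$ for affine rules, and lies between $\Omega(\Gamma/d^2)$ and $O(\Gamma/d^2+\log^2(2\Gamma))$ for degree $d$. Exact optimality can require degree $\Gamma$.

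**Keywords** Robust optimization · Cyclic scheduling · Decision rules · Lower bounds

## 1 Introduction

When processing times are uncertain, a planner needs both a guaranteed level of performance and a way of adapting the schedule to the durations that occur. In cyclic scheduling, a set of generic tasks is repeated indefinitely and performance is measured by the *cycle time*. The basic model has precedence constraints only. It underlies the models with resources that are used in manufacturing and in parallel computing ([1]; [2]).

Hamaz, Houssin and Cafieri [3] introduce the Robust Basic Cyclic Scheduling Problem (R-BCSP). Following Bertsimas and Sim [4], they allow at most $\Gamma$ of the $n$ tasks to exceed their nominal duration. The cycle time is chosen first, and the starting times are chosen once the scenario is known. The authors characterize the optimal cycle time by circuits and propose algorithms to compute it. They extend the approach to the cyclic job shop in [5].

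Their formulation has a separate schedule for each scenario. The standard way to simplify such a formulation is to replace these schedules by a single formula, called a *decision rule*. Ben-Tal et al. [6] introduce affine rules, and Bertsimas et al. [7] study polynomial rules. For project networks, affine rules are applied in [8] and their suboptimality is discussed in [9].

Several worst-case bounds are known for affine rules with uncertain right-hand sides. Under sign assumptions on the data, Bertsimas and Goyal [10] prove a loss of $O(\sqrt n)$ for $n$ uncertain parameters, and show that the exponent is optimal for general uncertainty sets. For the budgeted set, Bertsimas and Bidkhori [11] obtain a bound of order $\min\{\Gamma,n/\Gamma\}$, which again reaches $\sqrt n$. El Housni and Goyal [12] reduce the loss to a logarithmic factor when the recourse matrix is nonnegative. They also give a lot-sizing problem, with entries of both signs, where the loss is unbounded. Precedence constraints have entries of both signs, and none of these results determines the loss for the R-BCSP.

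In this paper, we determine how far the formulation of [3] can be simplified by decision rules. The worst loss of rules of degree $d$, over all instances with $n$ tasks and all budgets, is
$$\Theta\big((n/d^4)^{1/3}\big)\qquad\text{for } 1\le d\le n^{1/4}/\log^{3/2}n .$$
Thus affine rules admit no logarithmic guarantee, although they do better than the general bound $\sqrt n$. A constant guarantee requires degree $\Omega(n^{1/4})$, and degree $\lceil n^{1/4}\rceil$ gives the guarantee $O(\log^2n)$. For each individual budget, we determine the loss up to logarithmic factors. To our knowledge, no such bounds were known for cyclic scheduling. The lower bounds concern the form of the schedule, and not the time needed to compute the optimal cycle time.

Some of our tools come from earlier work. The lower bound uses symmetrization [13] and Markov's inequality, in the way Nisan and Szegedy [14] do for the OR function. The division of the tasks into a static and an adjustable part follows the threshold policies of [12] and [15]. We also use the round-trip distance of a digraph [16], the Jackson kernel [17], and the nearest-point proof of the weak maximum principle of potential theory [18].

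Section 2 recalls the R-BCSP. Section 3 defines decision rules and proves the lower bounds. Section 4 constructs the rules that give the upper bounds. Section 5 lists the questions that remain open.

## 2 Robust Basic Cyclic Scheduling Problem

An instance is given by a digraph $G=(\mathcal T,E)$ on $n\ge2$ tasks. Each arc $e$ has an integer *height* $H_e$. A *circuit* is a simple directed cycle. As in [3], every circuit $c$ has positive total height $H(c)$, and every task has a loop of height 1, which expresses non-reentrance.

Task $i$ has a nominal duration $\bar p_i\ge0$ and a deviation $\hat p_i\ge0$. We assume that these numbers are not all zero. For an integer budget $\Gamma\ge1$, the scenarios and the durations are
$$\Xi^\Gamma=\Big\{\xi\in\{0,1\}^{\mathcal T}:\sum_i\xi_i\le\Gamma\Big\},\qquad p_i(\xi)=\bar p_i+\xi_i\hat p_i .$$
The R-BCSP asks for the least cycle time $\alpha$ for which there are starting times $t_i(\xi)$ satisfying
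$$t_j(\xi)-t_i(\xi)+\alpha H_e\ge p_i(\xi)\qquad\forall e=(i,j)\in E,\ \forall\xi\in\Xi^\Gamma. \tag{1}$$
We denote this value by $\alpha^*$.

**Theorem 1 (Hamaz et al. [3, Theorem 3])** *The optimal cycle time is*
$$\alpha^*=\max_{c\text{ circuit}}\ \max_{\xi\in\Xi^\Gamma}\ \frac{\sum_{i\in c}p_i(\xi)}{H(c)} .$$

We also use the classical fact that a system $\pi_j-\pi_i+\ell_e\ge0$, $e=(i,j)\in E$, has a solution if and only if no circuit has negative $\ell$-length. The symbol $\log$ denotes the logarithm to base 2. All constants hidden in asymptotic notation are absolute.

## 3 Decision rules for the R-BCSP

In this section, we define the loss of a class of rules, describe a family of instances and derive the lower bounds.

### 3.1 Problem formulation

A *rule of degree $d$* is a family $(t_i)_{i\in\mathcal T}$ of polynomials in $\xi$ of total degree at most $d$. Let $\alpha_d$ be the least $\alpha$ for which such a rule satisfies (1). Every function on $\Xi^\Gamma$ is a linear combination of the monomials $\prod_{i\in A}\xi_i$ with $|A|\le\Gamma$. Hence
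$$\alpha_1\ge\alpha_2\ge\dots\ge\alpha_\Gamma=\alpha^* .$$
Let $\operatorname{gap}_d(n,\Gamma)$ be the supremum of $\alpha_d/\alpha^*$ over the instances with $n$ tasks and budget $\Gamma$. Our bounds involve
$$f=\min\Big\{\frac{\Gamma}{d^2},\ \frac1d\sqrt{\frac n\Gamma}\Big\},\qquad \Gamma_0=(nd^2)^{1/3}. \tag{2}$$
The first term attains the minimum exactly when $\Gamma\le\Gamma_0$.

One may also require a rule to be feasible on the whole polytope
$$P=\Big\{\xi\in[0,1]^{\mathcal T}:\sum_i\xi_i\le\Gamma\Big\}.$$
Our bounds on the gap hold under both conventions. Indeed, the lower bounds use only binary scenarios, and the rules that we construct are feasible on $P$.

We begin with the simplex domination argument of [10] and [11], written for our setting.

**Proposition 1** *Every instance satisfies $\alpha_1\le\Gamma\alpha^*$.*

*Proof* Take schedules of cycle time $\alpha^*$: a schedule $t^0$ for the scenario $0$, and a schedule $t^k$ for the scenario that delays only $k$. Set
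$$t(\xi)=\Big(\Gamma-\sum_k\xi_k\Big)t^0+\sum_k\xi_kt^k .$$
On $P$ the coefficients are nonnegative and sum to $\Gamma$. So each arc $e=(i,j)$ satisfies $t_j(\xi)-t_i(\xi)+\Gamma\alpha^*H_e\ge\Gamma\bar p_i+\xi_i\hat p_i\ge p_i(\xi)$. □

### 3.2 Pipeline instances

Let $M\ge2$ and $1\le N\le\Gamma$ be integers. The instance $I(M,N,\Gamma)$ is a pipeline of $M$ stages, each with $N$ parallel tasks. It has milestones $v_0,\dots,v_M$ with $\bar p=\hat p=0$. For $1\le x\le M$ and $1\le i\le N$, it has a task $a_{x,i}$ with $\bar p=0$ and $\hat p=1$. Besides the loops, its arcs are:

- $(v_{x-1},a_{x,i})$ and $(a_{x,i},v_x)$, of height 0;
- $(v_x,v_{x-1})$, of height 1, so that each stage holds one job at a time;
- $(v_M,v_0)$, of height $\Gamma$, which bounds the work-in-process.

The number of tasks is $M(N+1)+1$.

**Proposition 2** *The instance $I(M,N,\Gamma)$ has $\alpha^*=1$. Moreover:*

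*(a)* $\displaystyle \alpha_1\ge\frac{N}{1+(N-1)\Gamma/M}$;

*(b)* $\displaystyle \alpha_d\ge\frac12\min\Big\{\frac M\Gamma,\ \frac N{d^2}-1\Big\}$ *for every $d\ge1$;*

*(c) if $N=\Gamma$ and $M>\Gamma$, then $\alpha_d>1$ for every $d<\Gamma$.*

*Proof* A circuit that avoids the arc $(v_M,v_0)$ is a loop or a triangle $(v_{x-1},a_{x,i},v_x)$. It has height 1 and at most one uncertain task. A circuit that uses this arc crosses every stage forwards and has height $\Gamma$. Theorem 1 gives $\alpha^*=1$.

Let $t$ be a rule of degree $d$ with cycle time $\alpha$, and put $u_x=t_{v_x}-t_{v_{x-1}}$. In every scenario, (1) gives
$$\max_i\xi_{a_{x,i}}\le u_x(\xi)\le\alpha,\qquad\sum_{x=1}^Mu_x(\xi)\le\alpha\Gamma .$$
Fix a stage $x$ with $u_x(0)\le\alpha\Gamma/M$. For $0\le j\le N$, let $q(j)$ be the average of $u_x$ over the scenarios that delay exactly $j$ tasks of this stage and no other task. These scenarios are admissible because $N\le\Gamma$.

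A monomial in $s$ distinct variables of the stage has average $\binom js/\binom Ns$. A monomial containing any other variable has average zero. Thus $q$ extends to a polynomial of degree at most $d$, and
$$0\le q(0)\le\alpha\Gamma/M,\qquad 1\le q(j)\le\alpha\quad(j=1,\dots,N). \tag{3}$$

(a) If $d=1$, then $\alpha\ge q(N)=Nq(1)-(N-1)q(0)\ge N-(N-1)\alpha\Gamma/M$.

(b) We may assume $N\ge d^2$. If $q(0)>1/2$, then (3) gives $\alpha\ge M/(2\Gamma)$. Otherwise $q(1)-q(0)\ge1/2$, so $\Delta=\max_{[0,N]}|q'|$ is at least $1/2$. Every point of $[0,N]$ is within $1/2$ of an integer in that interval. Hence $q$ maps $[0,N]$ into $[-\Delta/2,\alpha+\Delta/2]$.

Markov's inequality [17] states that a polynomial of degree at most $d$ that maps $[0,N]$ into an interval of length $B$ has $|q'|\le d^2B/N$ on $[0,N]$. Therefore $\Delta\le d^2(\alpha+\Delta)/N$, and
$$\alpha\ge\Delta\Big(\frac N{d^2}-1\Big)\ge\frac12\Big(\frac N{d^2}-1\Big).$$

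(c) If $\alpha=1$, then (3) shows that $q-1$ vanishes at $1,\dots,\Gamma$ but not at 0. Its degree is at least $\Gamma$. □

*Example 1* The instance $I(36,4,4)$ has 181 tasks and optimal cycle time 1. Every affine rule for it has cycle time at least 3.

The zero durations are inessential. Raising all nominal durations to $\varepsilon$ does not decrease $\alpha_d$, and increases $\alpha^*$ by at most $n\varepsilon$.

### 3.3 Lower bounds

An instance can be enlarged with isolated tasks of duration zero without changing $\alpha^*$ or $\alpha_d$. Taking $N=\Gamma$ and $M\to\infty$ in Proposition 2(a) shows that Proposition 1 is sharp.

**Corollary 1** *For every $\Gamma\ge1$, $\sup_n\operatorname{gap}_1(n,\Gamma)=\Gamma$.*

When $n$ is given, the number of stages must be balanced against their width.

**Theorem 2** *For $1\le\Gamma\le n$ and $d\ge1$, with $f$ as in (2),*
$$\operatorname{gap}_d(n,\Gamma)\ge\frac{1+f}{13}.$$

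*Proof* The gap is at least 1, so we may assume $f\ge12$. Take $N=\lfloor fd^2\rfloor\le\Gamma$ and $M=\lfloor f\Gamma/3\rfloor$. The instance $I(M,N,\Gamma)$ has at most $3MN\le f^2d^2\Gamma\le n$ tasks. Proposition 2(b) gives
$$\alpha_d\ge\tfrac12\min\{f/3-1,\ f-2\}\ge f/12\ge(1+f)/13 .\qquad\square$$

## 4 Construction of decision rules for the R-BCSP

We now show that no instance is much worse than a pipeline. Tasks in crowded regions of the graph are protected statically, which is affordable because there are few such regions. The other tasks are protected by polynomials that respond to the local concentration of delays.

### 4.1 Buffers and schemes

Fix an instance and scale its durations so that $\alpha^*=1$. The loops give $\hat p_k\le1$ for every task $k$. We write $\hat p(A)=\sum_{k\in A}\hat p_k$.

Since all circuits have positive height, there is a vector $h$ such that
$$w_e=H_e+h_j-h_i\ge0\qquad\forall e=(i,j)\in E .$$
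The *length* of a walk $W$ is $w(W)$, with arcs counted with multiplicity. The length of a closed walk equals its height. Closed walks are always taken to have at least one arc.

A vector $y\in\mathbb R_{\ge0}^E$ is a *buffer* for a set $S\subseteq\mathcal T$ if $y(c)\ge\hat p(c\cap S)$ for every circuit $c$. Closed walks decompose into circuits. Together with Theorem 1, this gives the following.

**Observation 1** *If $y$ is a buffer for $S$ and a closed walk $W$ visits all tasks of $A\subseteq S$, then $y(W)\ge\hat p(A)$. The vector $w$ is a buffer for every set of at most $\Gamma$ tasks.*

A *scheme of degree $d$ and cost $\beta$* for a set $V\subseteq\mathcal T$ is a finite family of triples $(S_a,y^a,\lambda_a)$. Here $y^a$ is a buffer for $S_a$, and the *weight* $\lambda_a$ is a polynomial of degree at most $d$ that is nonnegative on $P$. For every $\xi\in P$ we require
$$\sum_{a:\,k\in S_a}\lambda_a(\xi)\ge\xi_k\quad\forall k\in V,\qquad\qquad\sum_a\lambda_a(\xi)\,y^a\le\beta w. \tag{4}$$
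Schemes for several sets combine into a scheme for their union, and the costs add up.

**Proposition 3** *A scheme of degree $d$ and cost $\beta$ for $\mathcal T$ yields a rule of degree $d$ that is feasible on $P$ with cycle time $1+\beta$.*

*Proof* By the definition of a buffer, there are vectors $\pi^a$ with
$$\pi^a_j-\pi^a_i+y^a_e\ge\hat p_i\,\mathbf 1[i\in S_a]\qquad\forall e=(i,j)\in E .$$
Let $\bar t$ be a nominal schedule of cycle time 1, and set
$$t(\xi)=\bar t+\beta h+\sum_a\lambda_a(\xi)\pi^a .$$
For $e=(i,j)$ and $\xi\in P$, the inequalities (4) give
$$t_j(\xi)-t_i(\xi)\ge(\bar p_i-H_e)+\beta(w_e-H_e)+(\xi_i\hat p_i-\beta w_e)=p_i(\xi)-(1+\beta)H_e .\qquad\square$$

### 4.2 Buffers for neighbouring tasks

Let $r(u,v)$ be the least height of a closed walk through $u$ and $v$, or $\infty$ if there is none. We use the convention $1/\infty=0$. The function $r$ is symmetric and satisfies the triangle inequality. Its finite values are positive integers, and $r(u,u)=1$. If $r(u,v)$ is finite, there is a nonempty walk from $u$ to $v$ of length at most $r(u,v)$.

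In Sections 4.2 to 4.4, we fix a number $\theta$ with $8/\Gamma\le\theta\le1$ and consider one class of deviations,
$$U=\{k:\theta/2<\hat p_k\le\theta\}.$$
Its balls are the sets $B(v,R)=\{k\in U:r(k,v)\le R\}$, for $v\in\mathcal T$.

The next result shows that one buffer can protect many more than $\Gamma$ tasks, provided that they lie in sets of small total diameter.

**Proposition 4** *Let $S_1,\dots,S_q\subseteq U$ be nonempty, with $r(a,b)\le D_j$ for all $a,b\in S_j$. If $\sum_jD_j\le\theta\Gamma/4$, then $2w$ is a buffer for $S=\bigcup_jS_j$.*

*Proof* We may assume that the sets are disjoint. By Observation 1, it suffices to consider a circuit $c$ with more than $\Gamma$ tasks of $S$. A *window* is a sequence $A$ of $\Gamma$ cyclically consecutive tasks of $c\cap S$. Let $Q_A$ be the subpath of $c$ from its first task to its last.

Split a window into blocks as follows. Take its first unused task $a$, say $a\in S_j$. Let $b$ be the last task of the window in $S_j$, possibly $a$ itself. The tasks of the window from $a$ to $b$ form a block. Repeat until the window is exhausted. Each index $j$ is used at most once.

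The subpath from $a$ to $b$ can be closed by a walk of length at most $D_j$. A block has at most $\Gamma$ tasks, so Observation 1 applies to this closed walk. Summing over the blocks, and using $\hat p(A)\ge\theta\Gamma/2$, we obtain
$$\hat p(A)\le w(Q_A)+\sum_jD_j\le w(Q_A)+\tfrac12\hat p(A).$$
Thus $\hat p(A)\le2w(Q_A)$. Each task of $c\cap S$ lies in $\Gamma$ windows, and each arc of $c$ lies in $\Gamma-1$ of the paths $Q_A$. Summing over the windows gives $\hat p(c\cap S)\le2w(c)$. □

We also need buffers that decay with the distance from the tasks they protect.

**Proposition 5** *Let $k\in U$, $v\in\mathcal T$ and $1\le R\le\theta\Gamma/8$. For an arc $e$ with tail $u$, put*
$$y^k_e=\frac{\theta}{r(k,u)}\,w_e,\qquad y^{v,R}_e=\frac{16R}{R+r(v,u)}\,w_e .$$
*Then $y^k$ is a buffer for $\{k\}$, and $y^{v,R}$ is a buffer for $B(v,R)$.*

*Proof* If a circuit $c$ contains $k$, then $r(k,u)\le w(c)$ for every $u$ on $c$. Hence $y^k(c)\ge\theta\ge\hat p_k$.

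Now let $c$ be a circuit that meets $B=B(v,R)$. Cut it into segments at the tasks of $B$. If there is only one such task, the whole circuit is one segment. A segment $Q$ can be completed to a closed walk through $v$ by adding length at most $2R$. So every task $u$ on $Q$ has $r(v,u)\le w(Q)+2R$, and
$$y^{v,R}(Q)\ge\frac{16R\,w(Q)}{3R+w(Q)}\ge4\min\{w(Q),R\}.$$
Replace each segment longer than $R$ by a nonempty walk with the same ends and length at most $2R$. The result is a closed walk $W$ that visits all tasks of $c\cap B$. By Proposition 4 with $q=1$ and $D_1=2R$, the vector $2w$ is a buffer for $B$. Observation 1 then gives
$$\hat p(c\cap B)\le2w(W)\le4\sum_Q\min\{w(Q),R\}\le y^{v,R}(c).\qquad\square$$

### 4.3 Static protection of crowded regions

Define the *load* of a set $V\subseteq U$ by
$$\Lambda(V)=\max_{u\in\mathcal T}\ \max_{\xi\in P}\ \sum_{k\in V}\frac{\theta\,\xi_k}{r(k,u)} .$$
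Since $r\ge1$, we always have $\Lambda(V)\le\theta\Gamma$. The load can be reduced by removing crowded balls.

**Proposition 6** *For every real $\kappa\in(0,\Gamma]$, there is a set $V\subseteq U$ such that*
$$\Lambda(V)\le8+\kappa\log(2\Gamma/\kappa)$$
*and $U\setminus V$ has a scheme of degree 0 and cost $2+32|U|/(\kappa\Gamma)$.*

*Proof* Start with $V=U$. As long as there are a task $v$ and an integer $R\in[1,\theta\Gamma/8]$ with $|B(v,R)\cap V|\ge\kappa R/\theta$, remove $B(v,R)\cap V$ from $V$. Give the removed set the value $D=2R$. Each value is at most $\theta\Gamma/4$. The removed sets are disjoint, so their values sum to at most $2\theta|U|/\kappa$.

Put each removed set in its own group. Merge two groups whenever both have total value at most $\theta\Gamma/8$. At the end, every group has value at most $\theta\Gamma/4$, and all groups but at most one have value above $\theta\Gamma/8$. There are thus at most $1+16|U|/(\kappa\Gamma)$ groups. By Proposition 4, $2w$ is a buffer for the union of each group. Giving these buffers weight 1 yields the scheme.

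Fix $u\in\mathcal T$, and let $r_1\le r_2\le\cdots$ be the distances from $u$ to the tasks of the final set $V$. If $r_j>\theta\Gamma/8$, then $\theta/r_j\le8/\Gamma$. Otherwise the stopping condition gives $j<\kappa r_j/\theta$, so $\theta/r_j\le\min\{1,\kappa/j\}$. The maximum over $P$ in the definition of the load is the sum of the first $\min\{\Gamma,|V|\}$ terms $\theta/r_j$. It is therefore at most
$$8+\int_0^\Gamma\min\{1,\kappa/x\}\,dx=8+\kappa\big(1+\ln(\Gamma/\kappa)\big)\le8+\kappa\log(2\Gamma/\kappa).\qquad\square$$

### 4.4 Polynomial protection of the remaining tasks

Giving each buffer $y^k$ the weight $\xi_k$ produces an affine scheme of cost $\Lambda(V)$. With degree $d$, we can attenuate these buffers where delays are concentrated and let the delayed tasks share buffers for balls.

**Proposition 7** *For every $d\ge1$, every set $V\subseteq U$ has a scheme of degree $d$ and cost $O(\Lambda(V)/d^2+\log\Gamma)$.*

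*Proof* Put $s=\lceil d/2\rceil$ and $\rho=\max\{128,\Lambda(V)/s^2\}$.

*The attenuating polynomial.* For $z=s^2\rho\sin^2\varphi$ with $0<\varphi\le\pi/2$, define
$$\psi(z)=7\Big(\frac{\sin s\varphi}{s\sin\varphi}\Big)^4 .$$
The function $(\sin s\varphi/\sin\varphi)^2$ is a polynomial of degree $s-1$ in $\sin^2\varphi$. So $\psi$ is a polynomial in $z$ of degree $2(s-1)\le d-1$. It satisfies
$$0\le\psi(z)\le7\min\{1,(\rho/z)^2\}\ \text{ on }[0,s^2\rho],\qquad\psi(z)\ge1\ \text{ on }[0,\rho]. \tag{5}$$
The upper bound follows from $|\sin s\varphi|\le\min\{1,s\sin\varphi\}$. If $z\le\rho$, then $s\varphi\le\frac\pi2s\sin\varphi\le\frac\pi2$. Hence $\sin s\varphi\ge\frac2\pi s\sin\varphi$, and the lower bound follows from $7(2/\pi)^4>1$.

*The scheme.* A *scale* is a power of two in $[1,\theta\Gamma/8]$. There are at most $\log\Gamma$ scales, and the largest one, $R_{\max}$, exceeds $\theta\Gamma/16$. For a scale $R$, put
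$$K_R(u,v)=\frac{\theta}{R+r(u,v)},\qquad\Phi_R(v)=\sum_{l\in V}\xi_lK_R(l,v).$$
Each $\Phi_R(v)$ is linear in $\xi$. On $P$ it takes values in $[0,\Lambda(V)]\subseteq[0,s^2\rho]$. For every $l\in V$, the scheme contains:

- the buffer $y^l$ for $\{l\}$, with weight $\xi_l\,\psi(\Phi_1(l))$;
- for every scale $R$, the buffer $y^{l,R}$ for $B(l,R)$, with weight $\dfrac{16\theta}{\rho R}\,\xi_l\,\psi(\Phi_R(l))$.

These weights have degree at most $d$ and are nonnegative on $P$. We fix $\xi\in P$ and verify (4).

*Covering.* Let $k\in V$. If $\Phi_1(k)\le\rho$, the buffer $y^k$ has weight at least $\xi_k$ by (5).

Suppose that $\Phi_1(k)>\rho$. Since $\Phi_{R_{\max}}(k)\le\theta\Gamma/R_{\max}<16$, there is a smallest scale $R_0$ with $\Phi_{R_0}(k)\le\rho/2$, and $R_0>1$. The inequality $K_{R_0}\ge K_{R_0/2}/2$ gives $\Phi_{R_0}(k)>\rho/4$.

Let $V'=\{l\in V:r(k,l)\le R_{\max}\}$. The tasks outside $V'$ contribute at most $\theta\Gamma/R_{\max}<16\le\rho/8$ to $\Phi_{R_0}(k)$. Therefore
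$$\sum_{l\in V'}\xi_lK_{R_0}(l,k)\ge\rho/8. \tag{6}$$
For $l\in V'$, let $R_l$ be the smallest scale that is at least $\max\{R_0,r(k,l)\}$. Then $k\in B(l,R_l)$ and $\theta/R_l\ge K_{R_0}(l,k)/2$. For every task $j$, the triangle inequality gives $R_l+r(j,k)\le2(R_l+r(j,l))$. Consequently,
$$\Phi_{R_l}(l)\le2\Phi_{R_l}(k)\le2\Phi_{R_0}(k)\le\rho ,$$
and $\psi(\Phi_{R_l}(l))\ge1$. By (6), the buffers $y^{l,R_l}$ have total weight at least
$$\sum_{l\in V'}\frac{16\theta}{\rho R_l}\,\xi_l\ge\frac8\rho\sum_{l\in V'}\xi_lK_{R_0}(l,k)\ge1\ge\xi_k .$$

*Cost.* Fix a scale $R$ and a task $u$. For $z>0$, let $V_z=\{l\in V:\Phi_R(l)\le z\}$. If $V_z$ is nonempty, choose $l_0\in V_z$ that minimizes $r(l_0,u)$. Every $l\in V_z$ has $r(l,l_0)\le2r(l,u)$, and so $K_R(l,u)\le2K_R(l,l_0)$. Hence
$$\sum_{l\in V_z}\xi_lK_R(l,u)\le2\Phi_R(l_0)\le2z .$$
Split $V$ into $V_\rho$ and the layers $V_{2^{i+1}\rho}\setminus V_{2^i\rho}$, $i\ge0$. With (5), we obtain
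$$\sum_{l\in V}\xi_l\,\psi(\Phi_R(l))\,K_R(l,u)\le14\rho+\sum_{i\ge0}7\cdot4^{-i}\cdot2^{i+2}\rho=70\rho. \tag{7}$$

Let $e$ be an arc with tail $u$. Since $r\ge1$, we have $y^l_e\le2K_1(l,u)w_e$. By (7), the buffers for single tasks contribute at most $140\rho\,w_e$ to the second sum in (4). For the balls,
$$\frac{16\theta}{\rho R}\,y^{l,R}_e=\frac{256}{\rho}K_R(l,u)\,w_e ,$$
so each scale contributes at most $256\cdot70\,w_e$. The cost is $O(\rho+\log\Gamma)$, and $\rho\le128+4\Lambda(V)/d^2$. □

### 4.5 Upper bounds

We now combine the classes of deviations.

**Theorem 3** *For $1\le\Gamma\le n$ and $d\ge1$, with $f$ and $\Gamma_0$ as in (2),*
$$\operatorname{gap}_d(n,\Gamma)=O\Big(f\log\Big(2+\frac{\Gamma}{\Gamma_0}\Big)+\log^2(2\Gamma)\Big).$$

*Proof* Consider the classes $U_\theta=\{k:\theta/2<\hat p_k\le\theta\}$ for $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge8/\Gamma$. There are at most $\log\Gamma$ of them. A task $k$ outside these classes has $\hat p_k<8/\Gamma$. Since circuits have height at least 1, $\hat p_kw$ is a buffer for $\{k\}$. With weights $\xi_k$, these buffers form an affine scheme of cost 8 for all such tasks. By Proposition 3, it remains to bound the total cost of schemes for the classes.

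Suppose first that $\Gamma\le\Gamma_0$, so that $f=\Gamma/d^2$. Apply Proposition 7 to each whole class. The loads sum to at most $\sum_\theta\theta\Gamma\le2\Gamma$. The total cost is thus $O(f+\log^2(2\Gamma))$.

Suppose now that $\Gamma>\Gamma_0$, so that $f=\sqrt{n/\Gamma}/d$. Apply Proposition 6 to each class with the same parameter $\kappa$, and then Proposition 7 to each remaining set $V_\theta$. The static schemes cost $O(\log(2\Gamma)+n/(\kappa\Gamma))$ in total.

The classes with $\theta\le\kappa/\Gamma$ have total load at most $2\kappa$, because $\Lambda(V_\theta)\le\theta\Gamma$. There are at most $\log(2\Gamma/\kappa)$ other classes. Hence
$$\sum_\theta\Lambda(V_\theta)\le2\kappa+\kappa\log^2(2\Gamma/\kappa)+8\log\Gamma ,$$
and the total cost is
$$O\Big(\frac{n}{\kappa\Gamma}+\frac{\kappa}{d^2}\log^2\frac{2\Gamma}{\kappa}+\log^2(2\Gamma)\Big). \tag{8}$$
Put $X=\Gamma/(fd^2)=(\Gamma/\Gamma_0)^{3/2}>1$ and $L=\log(2X)$, and choose $\kappa=fd^2/L\le\Gamma$. The first term of (8) equals $fL$. Since $\log(2\Gamma/\kappa)=L+\log L\le2L$, the second term is at most $4fL$. Finally, $L=O(\log(2+\Gamma/\Gamma_0))$. □

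Whatever its degree, the resulting rule is a combination of only $O(n\log(2\Gamma))$ fixed vectors, each obtained by a shortest-path computation.

The first case of the proof is valid for every budget. Together with Theorem 2, it gives the first part of the following result.

**Corollary 2** *There is an absolute constant $C$ such that, for all $d\ge1$, $\Gamma\ge1$ and $n\ge2$,*
$$\frac{\Gamma}{13d^2}\le\sup_{n'}\operatorname{gap}_d(n',\Gamma)\le C\Big(\frac\Gamma{d^2}+\log^2(2\Gamma)\Big)$$
*and*
$$\frac1{26}\Big(\frac n{d^4}\Big)^{1/3}\le\max_{1\le\Gamma'\le n}\operatorname{gap}_d(n,\Gamma')\le C\Big(\Big(\frac n{d^4}\Big)^{1/3}+\log^2n\Big).$$
*The last maximum is $\Theta((n/d^4)^{1/3})$ whenever $d\le n^{1/4}/\log^{3/2}n$. For affine rules it is $\Theta(n^{1/3})$.*

*Proof* It remains to prove the second part. Let $f_0=(n/d^4)^{1/3}$. Then $f=f_0\Gamma/\Gamma_0$ for $\Gamma\le\Gamma_0$, and $f=f_0\sqrt{\Gamma_0/\Gamma}$ for $\Gamma\ge\Gamma_0$. In both cases $f\log(2+\Gamma/\Gamma_0)=O(f_0)$, so Theorem 3 gives the upper bound.

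The lower bound is trivial if $f_0<1$. Otherwise $1\le\Gamma_0\le\sqrt n$. The budget $\lfloor\Gamma_0\rfloor$ then gives $f\ge f_0/2$, and Theorem 2 applies. The condition $d\le n^{1/4}/\log^{3/2}n$ is equivalent to $f_0\ge\log^2n$. □

## 5 Conclusions and perspectives

In this paper, we measure the cost of replacing the scenario-dependent schedules of the R-BCSP by a polynomial formula. In the worst case, affine rules lose a factor of order $n^{1/3}$. Rules of degree $d$ reduce this loss by a factor of order $d^{4/3}$, up to an additive term $O(\log^2n)$. In terms of the budget, degree $\lceil\sqrt\Gamma\rceil$ always gives a loss of $O(\log^2(2\Gamma))$, whereas the exact optimum of [3] can require degree $\Gamma$.

Two logarithmic gaps remain. We do not know whether the factor $\log(2+\Gamma/\Gamma_0)$ is needed for large budgets. We also do not know whether the additive term $\log^2(2\Gamma)$ can be replaced by a constant, in which case degree $O(\sqrt\Gamma)$ would give a constant loss. A further direction is to study piecewise affine rules, which our lower bounds do not cover.
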